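# How Many State Measurements Does Nonlinear Data-Driven Moving Horizon Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unknown nonlinear discrete-time systems with $n$ states, $m$ inputs, and bounded derivatives up to order $s\ge2$. The systems are controllable and exponentially detectable, and offline experiments can be restarted from an equilibrium. We construct a data-driven moving horizon estimator that is practically robustly exponentially stable with any prescribed offset $\gamma$, provided that the offline noise is a small multiple of $\gamma$. It uses $O(\gamma^{-(n+m)/s})$ input/output samples. For observable systems it needs only $O(\gamma^{-n/s})$ state measurements, and it superposes them with weights computed from input/output data alone. Both orders are optimal in every small neighborhood of an observable system with controllable linearization. If the system at the center of the neighborhood instead has an unobservable subsystem, then $\Theta(\gamma^{-(n+m)/s})$ state measurements are necessary and sufficient, while superposition requires $\exp(\Theta(\ln^2(1/\gamma)))$ of them. We also determine the trade-off between these two regimes. For small nonlinear perturbations of a controllable and detectable linear system, the two cases are exhaustive.

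## I. INTRODUCTION

Most feedback and monitoring tasks depend on variables that are not measured during operation. Moving horizon estimation (MHE) recovers them by fitting a state trajectory to a window of recent inputs and outputs. When a model is available, detectability is enough to make this robustly stable [2], [3].

For linear systems, Willems' fundamental lemma [4] allows the model to be replaced by recorded trajectories. Wolff, Lopez, and Müller [1] used it to design an MHE scheme from noisy offline measurements of the outputs and the states. Their estimate is a linear combination of the measured states, and they proved practical robust exponential stability (pRES) under detectability rather than observability. They raised three questions: whether the costly offline state measurements can be avoided, how to treat nonlinear systems, and how direct and model-based estimation compare in theory.

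Later work has addressed parts of these questions. For linear stochastic systems, [5] gives a finite-sample analysis with infrequent state samples under observability, and [6] shows that outputs alone do not suffice to learn a state estimator. Nonlinear schemes have been built from Gaussian processes [7], Koopman surrogates [8], kernel predictors acting on input/output windows [9], and set-membership filters [10]. Direct and indirect designs have been compared for linear control in [11], [12]. To our knowledge, the number of state measurements that nonlinear estimation requires has not been determined, and neither has the cost of restricting the estimate to a superposition of measured states.

This paper makes three contributions. First, we give a pRES data-driven MHE scheme for smooth, controllable, exponentially detectable nonlinear systems. It uses restarted experiments that depend only on the constants in the assumptions. Second, we prove matching lower bounds, valid for adaptive experiments and arbitrary estimators, in small neighborhoods of a given system with controllable linearization. Third, we determine the cost of superposition, by which we mean a linear combination of measured states whose weights are computed from input/output data only. For accuracy $\gamma$ and offline noise proportional to $\gamma$, the results are as follows.

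| | Observable system | System with a hidden state |
|---|---|---|
| Input/output samples | $\Theta(\gamma^{-(n+m)/s})$ | $\Theta(\gamma^{-(n+m)/s})$ |
| State measurements, best estimator | $\Theta(\gamma^{-n/s})$ | $\Theta(\gamma^{-(n+m)/s})$ |
| State measurements, superposition | $\Theta(\gamma^{-n/s})$ | $\exp(\Theta(\ln^2(1/\gamma)))$ |

The distinction between observability and detectability plays no role in the guarantee of [1]. It decides the data requirement as soon as an arbitrarily small unknown nonlinearity is admitted.

Several ingredients are classical. Minimal realizations agree up to a change of coordinates [13], which suggests that in the observable case only this change has to be learned from state data. Reaching a state with one input word and recognizing it with others is the idea behind Angluin's observation tables [14]. The interpolation and bump-function arguments come from optimal recovery [15], and the notion of order in Section IV is adapted from Minsky and Papert [16]. Linear estimators are known to be suboptimal in some static problems [17]. The growth $\exp(\Theta(\ln^2(1/\gamma)))$ is known as the metric entropy of the class of all Lipschitz systems with exponentially fading memory [18]. Here it appears in a class of fixed state dimension, for which other estimators need only polynomially many data.

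Section II describes the setting. Section III presents the scheme and its stability, and Section IV the optimality results. Section V applies them to the four-tank model of [1], and Section VI concludes. The proofs are in the Appendix.

## II. PRELIMINARIES & SETUP

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For an integer $r\ge1$, let $\mathbb G_r=\{i/r: i\in\mathbb Z,\ |i|\le r\}$. The letters $C,c$ denote positive constants that may change from line to line. A map is $C$-bi-Lipschitz if it changes all distances by a factor in $[1/C,C]$.

We consider systems $\Sigma=(f,h)$ of the form
$$x(t+1)=f(x(t),u(t))+w(t),\qquad \tilde y(t)=h(x(t),u(t))+v(t),\tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb U=[-1,1]^m$, $\tilde y(t)\in\mathbb R^p$, and $n,m,p\ge1$. A *word* is a finite input sequence. If the word $a$ is applied from $x$ without noise, $F(x,a)$ denotes the final state and $Y(x,a)$ the stacked outputs. We put $X(a)=F(0,a)$.

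Fix integers $s\ge2$ and $\ell\ge1$, numbers $K\ge2$ and $\eta\in(0,1)$, and a compact operating region $\mathbb X$ that contains the origin in its interior.

**Assumption 1 (smoothness).** The maps $f,h$ are of class $C^s$ on $\mathbb R^n\times\mathbb U$ and vanish at $(0,0)$. Their partial derivatives of orders $1,\dots,s$ are bounded by $K$.

**Assumption 2 (controllability).** Every $x\in\mathbb X$ equals $X(a)$ for some $a\in\mathbb U^\ell$ with $|a|_\infty\le1-1/K$ and $\partial X(a)\,\partial X(a)^\top\succeq K^{-2}I_n$.

**Assumption 3 (detectability).** For all $x,x'\in\mathbb R^n$ and $a\in\mathbb U^\ell$,
$$|F(x,a)-F(x',a)|\le\eta|x-x'|+K|Y(x,a)-Y(x',a)|.\tag{2}$$

The exponential output-to-state stability used in [1, Def. 2] implies (2) for large $\ell$ and $K$. Within this class we distinguish two cases.

**Definition 1.** The system is *observable* if, for all $x,x'\in\mathbb R^n$,
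$$|x-x'|\le K\max_{a\in\mathbb U^\ell}|Y(x,a)-Y(x',a)|.\tag{3}$$
It *has a hidden state* if, in suitable coordinates $(x^o,z)$ with $\dim z\ge1$, its noise-free equations read
$$x^o(t+1)=f_1(x^o,u),\qquad z(t+1)=f_2(x^o,z,u),\qquad y=h_1(x^o,u).\tag{4}$$
The change of coordinates is a $C^s$ diffeomorphism of $\mathbb R^n$ that fixes the origin. Its derivatives of orders $1,\dots,s$, and those of its inverse, are bounded.

Condition (3) asks only that *some* input distinguishes two given states.

A controllable and detectable linear system satisfies Assumptions 1–3 for any $\mathbb X$, after scaling the inputs. By the Kalman decomposition, it is either observable or has a hidden state.

The ball $\mathcal B(\Sigma,\nu)$ consists of the $C^s$ systems $(f',h')$ that vanish at $(0,0)$ and for which all partial derivatives of $(f'-f,h'-h)$ of orders $0,\dots,s$ are bounded by $\nu$. Assumptions 1–3 and observability carry over to all systems in a small ball, with common constants (Lemma 3 in Appendix A).

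As in [1], there is an offline and an online phase. Offline, each experiment starts at $x=0$ and is run with $w=0$. The output is measured at every step and the state at selected steps, each with an error of norm at most $\bar\varepsilon^d$. We write $M$ for the total number of time steps and $N$ for the number of state measurements. Online, $\hat x(t)$ is computed from the offline record and from $u(k),\tilde y(k)$ for $k<t$.

**Definition 2.** An estimator is *pRES with offset* $\gamma$ if there are $c_1\ge1$ and $\lambda_1\in(0,1)$ such that
$$|x(t)-\hat x(t)|\le c_1\lambda_1^t|x(0)|+c_1\sum_{k=1}^t\lambda_1^k\big(|w(t-k)|+|v(t-k)|\big)+\gamma\tag{5}$$
whenever $x(0),\dots,x(t)\in\mathbb X$.

This is the estimate of [1, Def. 3], with the origin as initial guess and with process noise included.

## III. PRACTICAL RES FOR UNKNOWN NONLINEAR SYSTEMS

We first describe the experiments. Fix an integer $q$. A *slice* is a subset of $\mathbb U^\ell$ obtained by letting $n$ of the $m\ell$ entries range over $[-1,1]$ and fixing the others at values in $\mathbb G_q$. There are finitely many slices, and we treat them as disjoint copies of $[-1,1]^n$. An *$r$-node* is a point of a slice whose free entries lie in $\mathbb G_r$. We also define
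$$O(x)=\big(Y(x,b)\big)_{b\in\mathbb G_q^{m\ell}},$$
the responses of the state $x$ to a fixed finite set of probing words.

**Lemma 1.** There are $q,\rho_*,\nu_*,C>0$, depending only on $n,m,p,s,\ell,K$, such that the following holds for every $\Sigma$ satisfying Assumptions 1 and 2.

1. For every $x\in\mathbb X$ there is a cube $Q_x$ in one of the slices with this property: for every system in $\mathcal B(\Sigma,\nu_*)$, the map $X$ is $C$-bi-Lipschitz on $Q_x$, and $X(Q_x)$ contains all points within distance $\rho_*$ of $x$.
2. If $\Sigma$ is observable, then $O$ is $C$-bi-Lipschitz on $\mathbb R^n$.

Thus one $n$-dimensional family of words reaches all of $\mathbb X$, for every admissible system.

Fix this $q$ and a resolution $r\ge s$. Let $a_j$ run through the $r$-nodes and $u_i$ through $\mathbb G_r^m$. The scheme has two variants:

- Variant O, for observable systems, uses $\Phi=O$.
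- Variant D, for all detectable systems, uses $\Phi(x)=x$.

The columns of the four data matrices are the measured values of
$$H^x:\ X(a_j),\qquad H^-:\ \Phi(X(a_j)),\qquad H^+:\ \Phi(f(X(a_j),u_i)),\qquad H^y:\ h(X(a_j),u_i).$$
In Variant O, the last three matrices consist of outputs recorded under the words $(a_j,b)$ and $(a_j,u_i,b)$, so only $H^x$ requires the state sensor. In Variant D, one applies the words $(a_j,u_i)$ and measures the last two states.

For a point $a$ of a slice, let $\alpha(a)$ be the vector of tensor-product Lagrange interpolation weights. In each free coordinate it uses $s$ consecutive points of $\mathbb G_r$ that enclose the coordinate. Define $\alpha(a,u)$ in the same way on the product of the slice with $\mathbb U$. Let $\mathbb A$ be the finite set of $r^s$-nodes.

Given a horizon $L$, solve at each time $t\ge L$
$$\min_{a^0,\dots,a^L\in\mathbb A}\quad J=\frac1L\Big|H^-\big(\alpha(a^0)-\alpha(\hat a(t-L))\big)\Big|+\sum_{k=0}^{L-1}\big(|\sigma_k^x|+|\sigma_k^y|\big),\tag{6a}$$
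where the fitting errors are defined by
$$\begin{bmatrix}H^+\\ H^y\end{bmatrix}\alpha\big(a^k,u(t-L+k)\big)=\begin{bmatrix}H^-\alpha(a^{k+1})+\sigma_k^x\\ \tilde y(t-L+k)-\sigma_k^y\end{bmatrix}.\tag{6b}$$
For $1\le t<L$, use the horizon $t$ in place of $L$. Let $\hat a(t)$ be the last element of a minimizer, with ties broken by a fixed order, and let $\hat a(0)$ be the zero word. The estimate is
$$\hat x(t)=H^x\alpha(\hat a(t)).\tag{7}$$

The scheme represents a state by a word that leads to it. The first row of (6b) requires that the word $a^k$, followed by the applied input, leads to nearly the same state as $a^{k+1}$.

**Theorem 1 (pRES).** There are $L_{\min}$ and $C$, depending only on $n,m,p,s,\ell,K,\eta$, such that the following holds. Let Assumptions 1–3 hold, and let the system be observable if Variant O is used. Then, for all $L\ge L_{\min}$, $r\ge s$, and $\bar\varepsilon^d\ge0$, the scheme (6)–(7) is pRES with
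$$c_1=C,\qquad\lambda_1=2^{-1/L},\qquad\gamma=CL\,(r^{-s}+\bar\varepsilon^d).$$
Both variants use $M\le Cr^{n+m}$ time steps. Variant O uses $N\le Cr^n$ state measurements, and Variant D uses $N\le Cr^{n+m}$.

The proof is given in Appendix B. As in [1], [3], it derives a contraction over one horizon and then iterates it. The new step is Lemma 1. It provides a candidate solution for every true trajectory, and it converts the fitting errors into state residuals.

In Variant O, problem (6) contains no state data at all. Those data enter only through the linear read-out (7).

**Remark 1 (restarts and offline process noise).** Each experiment has at most $2\ell+1$ steps. A restart error or offline process noise of size $\bar\varepsilon^d$ therefore changes the record by at most $C\bar\varepsilon^d$, and Theorem 1 remains valid. This does not require a stable system. If zero input makes the origin globally exponentially stable, the experiments can be joined into a single trajectory by pauses of length $O(\ln r)$. This leaves $N$ unchanged.

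**Remark 2 (computation).** Problem (6) is a shortest path problem. Dynamic programming solves it to global optimality with $O(L|\mathbb A|^2)$ evaluations of the stage cost. The numbers of slices and probing words grow exponentially in $m\ell$, so the scheme is meant to establish the achievable orders rather than to be economical at moderate accuracy.

## IV. OPTIMAL DATA REQUIREMENTS & THE COST OF SUPERPOSITION

Throughout this section, $\Sigma_0$ satisfies Assumptions 1–3 and its linearization at $(0,0)$ is controllable. We fix $\mathcal B=\mathcal B(\Sigma_0,\nu)$ with any sufficiently small $\nu>0$.

A *procedure* consists of an offline experiment and an estimator, both deterministic, and it may use knowledge of $\mathcal B$. Inputs, restarts, and the times of state measurements may depend on all earlier measurements.

**Definition 3.** A procedure is *$\gamma$-accurate* if $|x(t)-\hat x(t)|\le\gamma$ holds for every system in $\mathcal B$, every admissible offline noise, and every online run with $x(0)=0$, $w=0$, $v=0$, and $x(0),\dots,x(t)\in\mathbb X$.

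A pRES estimator with offset $\gamma$ is $\gamma$-accurate, so lower bounds for this property also apply to pRES.

We take the offline noise level to be $\bar\varepsilon^d=\kappa\gamma$. Here $\kappa\in(0,\kappa_0]$ is fixed, and $\kappa_0>0$ is a small constant depending on $\mathcal B$. Some such restriction is needed: for $\kappa\ge3$ and small $\gamma$, no procedure is $\gamma$-accurate (Appendix C).

Let $N^*(\gamma)$ be the least worst-case number of state measurements of a $\gamma$-accurate procedure, with no limit on $M$. Define $M^*(\gamma)$ in the same way, with no limit on $N$. The symbol $\asymp$ means equality up to constant factors for all small $\gamma$. The factors may depend on $\mathcal B$, $\mathbb X$, and $\kappa$.

**Theorem 2 (data requirements).** We have $M^*(\gamma)\asymp\gamma^{-(n+m)/s}$ and
$$N^*(\gamma)\asymp\begin{cases}\gamma^{-n/s}&\text{if $\Sigma_0$ is observable,}\\ \gamma^{-(n+m)/s}&\text{if $\Sigma_0$ has a hidden state.}\end{cases}$$
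In each case, the scheme of Section III attains both orders simultaneously.

The proof is given in Appendix C. For an observable system, the state sensor is needed on a fraction of order $\gamma^{m/s}$ of the samples. With a hidden state, unlimited input/output data do not reduce the order of $N$.

We now ask how the estimate has to depend on the measured states.

**Definition 4.** A procedure has *order* $D$ if both of the following hold.

1. Its experiment does not use the values of the state measurements.
2. For every $t$ and all offline and online input/output data, $\hat x(t)$ is a finite sum of arbitrary functions, each depending on at most $D$ of the $N$ measured state vectors.

Let $N_D^*(\gamma)$ be defined like $N^*(\gamma)$, among procedures of order $D$.

A *superposition* procedure has an experiment as in item 1 and outputs $\hat x(t)=H^x\alpha$. The columns of $H^x$ are the measured states, and $\alpha$ is any function of the input/output data. It has order one. Variant O is an example. So is least-squares or kernel ridge regression of the state on input/output windows, for any horizon and any features chosen without the state data. More generally, a polynomial of degree $D$ in the state data has order $D$.

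**Theorem 3 (cost of superposition).**

1. If $\Sigma_0$ is observable, then $N_1^*(\gamma)\asymp\gamma^{-n/s}$.
2. If $\Sigma_0$ has a hidden state, then, uniformly over all integers $D\ge1$,
$$\ln N_D^*(\gamma)\asymp\ln\frac1\gamma+\frac1D\ln^2\frac1\gamma.\tag{8}$$

For $D=1$, both upper bounds are attained by superposition procedures.

The proof is given in Appendix D. Its main ideas are the following.

- The perturbed hidden state counts how many of $L\asymp\ln(1/\gamma)$ marked input levels have been applied. A second perturbation reacts only when all of them have been.
- An alternating sum over these perturbations isolates that reaction. The same sum annihilates an estimate of order $D$, unless some $D$ state measurements together were preceded by all the marked levels.
- For the upper bound, the past is cut into about $D$ windows, and the estimate at the end of one window is used as a prior for the next.

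With a hidden state, polynomially many state measurements therefore require an order of at least $c\ln(1/\gamma)$. Theorem 3 gives no superpolynomial bound for schemes such as that of [1] or Variant D, in which the state data also enter the computation of the weights. It shows that, for nonlinear systems with a hidden state, such a nonlinear use of the state data cannot be avoided at polynomial cost.

## V. APPLICATION TO THE FOUR-TANK SYSTEM

The linearized four-tank model in [1] has the matrices
$$A=\begin{bmatrix}0.921&0&0.041&0\\0&0.918&0&0.033\\0&0&0.924&0\\0&0&0&0.937\end{bmatrix},\qquad B=\begin{bmatrix}0.017&0.001\\0.001&0.023\\0&0.061\\0.072&0\end{bmatrix}.$$
It is stable, and it is controllable by the Hautus test. Let $\mathbb X$ be a small neighborhood of the operating point. Suppose that the plant differs from this model by an unknown term that is small in $C^2$, so that $n=4$ and $m=s=2$.

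With the outputs $x_1,x_2$ used in [1], the model is observable. Accuracy $\gamma$ then requires $\Theta(\gamma^{-3})$ input/output samples and $\Theta(\gamma^{-2})$ state measurements, and superposition attains these orders.

If only $x_1$ is measured, the model is still detectable, but $(x_2,x_4)$ is a hidden state. The best estimator now requires $\Theta(\gamma^{-3})$ state measurements. Every superposition procedure requires at least $\gamma^{-c\ln(1/\gamma)}$ of them.

## VI. CONCLUSION

For smooth, controllable, exponentially detectable systems with restarted experiments, we gave a pRES data-driven MHE scheme and determined its optimality near observable systems and near systems with a hidden state. In the first case, state measurements serve only to fix the coordinates, and superposition is optimal. In the second case, they must reveal the dynamics, and superposition needs superpolynomially many of them.

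Two limitations suggest further work. A nonlinear system may be neither observable in the sense of (3) nor of the form (4), for example when observability is lost on a thin set. For such systems we have only shown that $N^*$ lies between the two orders in Theorem 2. Moreover, our upper bounds use designed experiments, and the case of passively collected data remains open.

## REFERENCES

[1] T. M. Wolff, V. G. Lopez, and M. A. Müller, "Robust data-driven moving horizon estimation for linear discrete-time systems," *IEEE Trans. Autom. Control*, 2024, arXiv:2210.09017.

[2] J. B. Rawlings, D. Q. Mayne, and M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill, 2020.

[3] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," arXiv:2202.12744.

[4] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

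[5] P. Duan, J. He, Y. Lv, and G. Wen, "Data-driven moving horizon estimators for linear systems with sample complexity analysis," arXiv:2604.08328.

[6] L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu, "Online learning of Kalman filtering: From output to state estimation," arXiv:2603.27159.

[7] T. M. Wolff, V. G. Lopez, and M. A. Müller, "Gaussian process-based nonlinear moving horizon estimation," arXiv:2402.04665.

[8] X. Li and X. Yin, "Learning-based data-enabled moving horizon estimation with application to membrane-based biological wastewater treatment process," arXiv:2602.13957.

[9] "Kernel-based data-driven moving horizon estimation with batch state predictors," arXiv:2612.06752.

[10] C. Novara, F. Ruiz, and M. Milanese, "Direct filtering: A new approach to optimal filter design for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[11] F. Dörfler, J. Coulson, and I. Markovsky, "Bridging direct and indirect data-driven control formulations via regularizations and relaxations," *IEEE Trans. Autom. Control*, vol. 68, 2023.

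[12] V. Krishnan and F. Pasqualetti, "On direct vs indirect data-driven predictive control," in *Proc. IEEE CDC*, 2021.

[13] H. J. Sussmann, "Existence and uniqueness of minimal realizations of nonlinear systems," *Math. Systems Theory*, vol. 10, 1977.

[14] D. Angluin, "Learning regular sets from queries and counterexamples," *Inform. Comput.*, vol. 75, 1987.

[15] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[16] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[17] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, 1998.

[18] Y. Pan, C. Hutter, and H. Bölcskei, "Metric-entropy limits on nonlinear dynamical system learning," arXiv:2407.01250.

## APPENDIX

### A. Auxiliary Results

Consider words of length at most $2\ell+1$. By Assumption 1 and the chain rule, the derivatives of $F,Y,X$ of orders $1,\dots,s$ are bounded by $C$.

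For a system in $\mathcal B(\Sigma,\nu)$ with $\nu\le1$, these maps and their first derivatives differ from those of $\Sigma$ by at most $C\nu$. This follows by induction over the time steps, because the first derivatives of $f$ and $h$ are Lipschitz.

*Proof of Lemma 1.* Let $x=X(a)$ be as in Assumption 2. By the Cauchy–Binet formula, $\partial X(a)$ has an $n\times n$ submatrix $P$ with $|\det P|\ge c$. Hence $|P^{-1}|\le C$.

Take the corresponding entries as free, and round the other entries of $a$ to $\mathbb G_q$. This defines a slice, which we parametrize by its free entries $\beta$. Let $Q_x$ be the closed cube of half-width $\rho\le1/(2K)$ centered at the free entries of $a$.

For a system in $\mathcal B(\Sigma,\nu_*)$ and $|x'-x|\le\rho_*$, consider the map
$$\beta\mapsto\beta-P^{-1}\big(X(\beta)-x'\big)$$
on $Q_x$. In the maximum norm, its derivative is bounded by $C(\rho+1/q+\nu_*)$, and it moves the center of $Q_x$ by at most $C(1/q+\nu_*+\rho_*)$. Choose first $\rho$, and then $1/q,\nu_*,\rho_*\le\rho$, so small that these bounds are at most $1/2$ and $\rho/2$.

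The map is then a contraction of $Q_x$ into itself, and its fixed point solves $X(\beta)=x'$. The derivative bound also gives
$$|P^{-1}(X(\beta)-X(\beta'))|_\infty\ge\tfrac12|\beta-\beta'|_\infty .$$
This proves item 1.

For item 2, the mixed second derivatives of $Y$ are bounded, so $b\mapsto Y(x,b)-Y(x',b)$ has Lipschitz constant at most $C|x-x'|$. Rounding a maximizer in (3) to $\mathbb G_q^{m\ell}$ gives
$$|x-x'|\le K|O(x)-O(x')|+(C/q)|x-x'|,$$
with $C$ independent of $q$. Take $q\ge2C$. For this fixed $q$, the map $O$ is also Lipschitz. ∎

**Lemma 2.** Under Assumptions 1 and 3, put $\lambda=\eta^{1/\ell}$. Any sequences $x_k,x_k'\in\mathbb R^n$ and $u_k\in\mathbb U$ satisfy
$$|x_t-x_t'|\le C\lambda^t|x_0-x_0'|+C\sum_{k=0}^{t-1}\lambda^{t-k}d_k,$$
where
$$d_k=|x_{k+1}-f(x_k,u_k)|+|x_{k+1}'-f(x_k',u_k)|+|h(x_k,u_k)-h(x_k',u_k)|.$$

*Proof.* On a block of at most $\ell$ steps, each sequence stays within $C\sum d_j$ of the noise-free trajectory that has the same first state, where the sum runs over the block. Therefore (2) gives
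$$|x_{k+\ell}-x_{k+\ell}'|\le\eta|x_k-x_k'|+C\sum_{j=k}^{k+\ell-1}d_j .$$
For shorter blocks, Lipschitz continuity gives the same bound with $C$ in place of $\eta$. Iterating proves the claim. ∎

**Lemma 3.** If $\Sigma$ satisfies Assumptions 1–3 and $\nu$ is small, then all systems in $\mathcal B(\Sigma,\nu)$ satisfy them with common constants. The same holds for (3).

*Proof.* Assumption 1 is clear. The increments of $F$ and $Y$ between $x$ and $x'$ change by at most $C\nu|x-x'|$. For small $\nu$, inequality (2) therefore persists with $(1+\eta)/2$ in place of $\eta$, and (3) persists with $2K$ in place of $K$.

The fixed point in the proof of Lemma 1 is a word whose entries are bounded by $1-1/(2K)$. At that word, the derivative of $X$ in the free entries has a bounded inverse. This gives Assumption 2. ∎

### B. Proof of Theorem 1

The bounds on $M$ and $N$ follow by counting, since the numbers of slices and probing words are constants. Put $\delta=r^{-s}+\bar\varepsilon^d$. The constants below do not depend on $L$, $r$, or $\bar\varepsilon^d$.

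**Part I: Accuracy of the data representation.** The interpolation weights have bounded $1$-norm. They are supported within distance $C/r$ of the evaluation point, and they reproduce polynomials of degree less than $s$. Applying them to a Taylor expansion shows that, for every point $a$ of a slice and every $u\in\mathbb U$,
$$\begin{aligned}&|H^x\alpha(a)-X(a)|+|H^-\alpha(a)-\Phi(X(a))|\\&\quad+|H^+\alpha(a,u)-\Phi(f(X(a),u))|+|H^y\alpha(a,u)-h(X(a),u)|\le C\delta.\end{aligned}\tag{9}$$
In both variants, $\Phi$ is $C$-bi-Lipschitz.

**Part II: Contraction over one horizon.** Define
$$e(t)=|x(t)-X(\hat a(t))|,\qquad E=\sum_{k=1}^L\big(|w(t-k)|+|v(t-k)|+\delta\big).$$
Write $x_k,u_k,w_k,v_k$ for the true values at time $t-L+k$.

By Lemma 1, each $x_k$ equals $X(a)$ for a point $a$ of a slice. Rounding this point gives $a^k\in\mathbb A$ with $|X(a^k)-x_k|\le C\delta$. For this candidate, (9) yields $|\sigma_k^x|\le C(|w_k|+\delta)$ and $|\sigma_k^y|\le|v_k|+C\delta$. Its prior term is at most $C(e(t-L)+\delta)/L$. Hence the optimal cost satisfies
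$$J^*\le\frac CL\,e(t-L)+CE.\tag{10}$$

Now let $a^0,\dots,a^L$ be the minimizer, and put $x_k'=X(a^k)$. By (9) and the bi-Lipschitz property of $\Phi$,
$$\begin{aligned}|x_{k+1}'-f(x_k',u_k)|&\le C(|\sigma_k^x|+\delta),\\ |h(x_k',u_k)-h(x_k,u_k)|&\le|\sigma_k^y|+|v_k|+C\delta,\\ |x_0'-x_0|&\le e(t-L)+C(LJ^*+\delta).\end{aligned}$$
Insert these bounds into Lemma 2, and use (10) together with $L\lambda^L\le C$. For a constant $C_0\ge1$, this gives
$$e(t)\le\frac{C_0}{L}\,e(t-L)+C_0E.\tag{11}$$
For $1\le t<L$, the same inequality holds with $t$ in place of $L$.

**Part III: Iteration.** Let $L\ge L_{\min}=2C_0$. Applying (11) repeatedly, with $e(0)=|x(0)|$, gives
$$e(t)\le C_02^{-\lfloor t/L\rfloor}|x(0)|+C_0\sum_{k=1}^t2^{-\lfloor(k-1)/L\rfloor}\big(|w(t-k)|+|v(t-k)|+\delta\big).$$
With $\lambda_1=2^{-1/L}$, the two powers of $2$ are at most $2\lambda_1^t$ and $2\lambda_1^k$. The terms containing $\delta$ sum to at most $2C_0L\delta$. Finally, $|x(t)-\hat x(t)|\le e(t)+C\delta$ by (9). This proves (5). ∎

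### C. Proof of Theorem 2

For the upper bounds, apply Theorem 1 with the common constants of Lemma 3. Use a fixed horizon, $r=\lceil C\gamma^{-1/s}\rceil$, and a sufficiently small $\kappa_0$.

For the lower bounds, run a $\gamma$-accurate procedure on $\Sigma_0$ with zero noise. We call this the *reference run*. In each case we construct a second system in $\mathcal B$ that can produce the same offline record and the same online data, but whose state differs by more than $2\gamma$. This contradicts $\gamma$-accuracy. Adaptivity does not help the procedure, because equal records lead to equal decisions.

In any dimension, let $\chi$ be a smooth function with values in $[0,1]$, with $\chi(0)=1$ and support in the open unit ball. Consider a bump $\chi((\cdot-\text{center})/\rho)$ multiplied by a fixed multiple of $\gamma$. Its $C^s$ norm is below any prescribed constant if
$$\rho=C\gamma^{1/s}$$
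with $C$ large and $\gamma$ small. We use this radius throughout.

The linearization of $\Sigma_0$ is controllable. By the inverse function theorem, there are open balls $V\subset\mathbb R^n\setminus\{0\}$ and $V'\subset\mathbb U$ with the following property. Every $x\in V$ can be reached from the origin in $n$ steps, and this trajectory, continued for one step with any input in $V'$, stays in a fixed compact subset of the interior of $\mathbb X$.

**Part I: $N\ge c\gamma^{-n/s}$.** The set $V$ contains at least $c\rho^{-n}$ disjoint balls of radius $\rho$. If $N$ is smaller than this number, one of the balls contains no state that was measured in the reference run. Let $x^*$ be its center, let $\zeta$ be a unit vector, and put
$$\phi(x)=x+3\gamma\,\chi\big((x-x^*)/\rho\big)\zeta .$$
This is a diffeomorphism that fixes the origin. Define
$$f'(x,u)=\phi\big(f(\phi^{-1}(x),u)\big),\qquad h'(x,u)=h(\phi^{-1}(x),u).$$
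The difference between $\phi$ and the identity is small in $C^s$ and is supported in a fixed compact set. On compact sets, the derivatives of $f$ and $h$ of order $s$ are uniformly continuous. By the chain rule, $(f',h')\in\mathcal B$.

Under every input, the new system has the states $\phi(x(t))$ and the outputs of $\Sigma_0$. It therefore reproduces the reference run. Online, steer $\Sigma_0$ to $x^*$. The two states then differ by $3\gamma$.

If $\kappa\ge3$, the offline noise can conceal $\phi$ at every measured state, so the same contradiction arises for every $N$.

**Part II: $M\ge c\gamma^{-(n+m)/s}$.** Let $\mathcal E$ be the set of state/input pairs visited in the reference run. If $|\mathcal E|<c\rho^{-(n+m)}$, then $V\times V'$ contains an open ball of radius $(n+1)\rho$ that avoids $\mathcal E$.

Choose an online trajectory of $\Sigma_0$ with state/input pairs $\pi_0,\dots,\pi_n$, where $\pi_n$ is the center of this ball. Let $k$ be the first index with $|\pi_k-\pi_n|\le(n-k)\rho$. The open ball of radius $\rho$ around $\pi_k$ lies inside the larger ball. It contains no $\pi_j$ with $j<k$, because
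$$|\pi_j-\pi_k|>(n-j)\rho-(n-k)\rho\ge\rho .$$

Add to $f$ a bump of height $3\gamma$ and radius $\rho$ centered at $\pi_k$. The resulting system lies in $\mathcal B$ and reproduces the reference run. It also has the same online inputs and outputs up to time $k$, so the estimates $\hat x(k+1)$ agree. The states at time $k+1$ differ by $3\gamma$.

**Part III: Truncated measurements.** Suppose that $\Sigma_0$ has a hidden state, and work in the coordinates (4). These change distances by bounded factors. A perturbation that is small in $C^s$ and supported in a fixed compact set is also small in $C^s$ in the original coordinates.

Replace $f_2$ by $f_2+g$, with the resulting system in $\mathcal B$. This does not change any output. Given an integer $T$, define the *truncated value* of a state measurement at step $t$ of an experiment as follows. Run the unperturbed system up to step $t-T$, and then run the perturbed system for the last $T$ steps. If $t\le T$, use the perturbed system throughout.

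Lemma 2, applied to the unperturbed system, shows that the two systems differ by at most $C\sup|g|$ at step $t-T$. Applied to the perturbed system over the last $T$ steps, it then gives
$$|\text{truncated value}-\text{true perturbed state}|\le C\lambda^T\sup|g|.\tag{12}$$
When the right-hand side is at most $\kappa\gamma$, the truncated values are admissible noisy measurements.

**Part IV: $N\ge c\gamma^{-(n+m)/s}$ with a hidden state.** Repeat Part II with the bump added to $f_2$. Choose its height as $C\gamma$, so that the displacement in the original coordinates exceeds $2\gamma$. By (12), truncation is admissible for a constant $T$.

Let $\mathcal E$ now contain only the pairs visited in the last $T$ steps before each state measurement of the reference run. Then $|\mathcal E|\le TN$. If $TN<c\rho^{-(n+m)}$, the bump can be placed so that it avoids $\mathcal E$. All truncated values then equal the reference measurements, and all outputs are unchanged. The contradiction follows as in Part II. ∎

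### D. Proof of Theorem 3

Item 1 follows from Theorem 2, because Variant O is a superposition procedure. We prove item 2. The constants below do not depend on $D$, $L$, or $\gamma$.

**Part I: Lower bound.** Theorem 2 gives $\ln N_D^*\ge c\ln(1/\gamma)$. It remains to show that $D\ln N\ge c\ln^2(1/\gamma)$ when $D\le\ln(1/\gamma)$.

*Step 1: Preparation.* Use the coordinates (4). Let $\chi_0(x)$ be a smooth, compactly supported function that equals one near the origin. After adding a small multiple of $\chi_0(x)z$ to $f_2$, we may assume that
$$A_z=\partial_zf_2(0,0,0)$$
is invertible. This base system has the outputs of $\Sigma_0$, and a ball of fixed radius around it lies in $\mathcal B$.

All systems below have these same outputs, which we report without noise. By item 1 of Definition 4, the offline inputs and measurement times are then the same for all of them.

Let $L\le R$ be positive integers, and put
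$$\mu=C_1^{-L},\qquad\omega=\frac{\mu}{R+1},\qquad\beta=\mu\omega^s,\qquad\beta'=\mu\beta^s,$$
where $C_1$ is a large constant. For $i=1,\dots,R+1$, define the input levels and bumps
$$u^i=(i\omega,0,\dots,0),\qquad\psi_i(u)=\chi\big(2(u-u^i)/\omega\big).$$
The bumps have disjoint supports and vanish at $u=0$.

*Step 2: A family of systems.* Fix a set $I=\{i_1<\dots<i_L\}\subset\{1,\dots,R\}$ and a unit vector $\zeta$ in the $z$-space. For $\theta=(\theta_0,\dots,\theta_L)\in\{0,1\}^{L+1}$, add to $f_2$ the function
$$g_\theta(x,u)=\beta\chi_0(x)\sum_{k=1}^L\theta_k\psi_{i_k}(u)A_z^{k-L}\zeta+\theta_0\beta'\psi_{R+1}(u)\,\chi\big(2(x-x^\dagger)/\beta\big)\zeta.\tag{13}$$
The point $x^\dagger$, which does not depend on $\theta$, is specified in Step 3.

The $C^s$ norm of $g_\theta$ is at most $C^L\beta\omega^{-s}+C\beta'\beta^{-s}\le C^L\mu$. For large $C_1$, all these systems therefore lie in $\mathcal B$.

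*Step 3: The test input.* Apply the online inputs $u^{i_1},\dots,u^{i_L},u^{R+1}$ from the origin, and let $x_\theta(k)$ be the resulting states. They satisfy $|x_\theta(k)|\le C^L\mu$. For large $C_1$, they stay in $\mathbb X$ and in the region where $\chi_0=1$.

Up to time $L$, the second term of (13) is inactive. We may therefore define $x^\dagger$ as the value of $x_\theta(L)$ for $\theta_1=\dots=\theta_L=1$.

Let $\Delta_k$ be the difference between the hidden states of system $\theta$ and of the base system. Then $\Delta_0=0$, and for $1\le k\le L$,
$$\Delta_k=A_k\Delta_{k-1}+\beta\theta_kA_z^{k-L}\zeta .$$
Here $A_k$ is an average of $\partial_zf_2$ along a segment, so $|A_k-A_z|\le C^L\mu$. It follows that $|\Delta_k|\le C^L\beta$ and
$$\Big|\Delta_L-\beta\sum_{k=1}^L\theta_k\,\zeta\Big|=\Big|\sum_{k=1}^LA_z^{L-k}(A_k-A_z)\Delta_{k-1}\Big|\le C^L\mu\beta\le\frac\beta4,$$
again for large $C_1$.

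Thus $|x_\theta(L)-x^\dagger|\ge\beta/2$ unless $\theta_1=\dots=\theta_L=1$. Switching $\theta_0$ changes $x_\theta(L+1)$ only in this last case, and then it shifts $z$ by $\beta'\zeta$. In the original coordinates, we obtain
$$\Big|\sum_\theta(-1)^{\theta_0+\dots+\theta_L}\,x_\theta(L+1)\Big|\ge c\beta'.\tag{14}$$

*Step 4: The estimates.* Report the truncated values of Appendix C, relative to the base system, with $T=\lceil C\ln(1/\gamma)\rceil$. By (12), they are admissible.

Say that a state measurement *touches* $i$ if one of the last $T$ inputs before it lies in the support of $\psi_i$. Each measurement touches at most $T$ indices, and these do not depend on $I$ or $\theta$. For $k\ge1$, a truncated value can depend on $\theta_k$ only if the measurement touches $i_k$.

Suppose that no $D$ measurements together touch all of $I$. The input/output data are the same for all $\theta$. Each summand in Definition 4 is therefore independent of some $\theta_k$, and so
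$$\sum_\theta(-1)^{\theta_0+\dots+\theta_L}\,\hat x_\theta(L+1)=0.$$
Together with (14) and $\gamma$-accuracy, this gives
$$\gamma\ge c\,2^{-L}\beta'=c\,\big(2C_1^{1+s+s^2}\big)^{-L}(R+1)^{-s^2}.\tag{15}$$

Choose $R+1=\lfloor\gamma^{-1/(2s^2)}\rfloor$ and $L=\lfloor c_0\ln(1/\gamma)\rfloor$. For small $c_0>0$, the right-hand side of (15) is at least $c\gamma^{3/4}$. Hence (15) fails for small $\gamma$.

*Step 5: Counting.* Every $L$-element subset of $\{1,\dots,R\}$ must therefore be touched entirely by some $D$ measurements. This implies
$$\binom RL\le N^D\binom{DT}L .$$
Since $D\le\ln(1/\gamma)$, we have $DT\le\sqrt R$ for small $\gamma$. Consequently,
$$N^D\ge\Big(\frac{R}{DT}\Big)^L\ge R^{L/2},$$
and $D\ln N\ge c\ln^2(1/\gamma)$.

**Part II: Upper bound.** Use the original coordinates, the common constants of Lemma 3, and the slices and cubes that Lemma 1 provides for $\Sigma_0$. Put $\delta=\kappa_0\gamma$. We construct an estimator with $S$ stages of length $L$.

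*Step 1: Data.* Choose $r'=\lceil C^L/\delta\rceil$, with $C$ so large that changing each entry of a word of length $\ell+L$ by at most $1/r'$ moves all its states and outputs by at most $\delta$.

Apply every word $(a,b)$ in which $a$ is an $r'$-node and $b\in\mathbb G_{r'}^{mL}$. Record the outputs and measure the final state. In addition, measure $X(a)$ at every $\lceil1/\delta\rceil$-node; we call these the *calibration nodes*. Then
$$\ln N\le CL\big(L+\ln(1/\delta)\big).\tag{16}$$

*Step 2: One stage.* Extend the online run to negative times by zero, and put $t_j=t-(S-j)L$. Before stage $j$, we hold a set $\mathbb A_{j-1}$ of $r'$-nodes with two properties:

- It contains a node within $1/r'$, in the maximum norm, of a word that leads exactly to $x(t_{j-1})$.
- All its elements satisfy $|X(a)-x(t_{j-1})|\le\rho_{j-1}$.

By Lemma 1, the set $\mathbb A_0$ of all $r'$-nodes has these properties with a constant $\rho_0$.

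Round the inputs on $[t_{j-1},t_j)$ to a word $b\in\mathbb G_{r'}^{mL}$. Select the node $a\in\mathbb A_{j-1}$ for which the last $L$ recorded outputs of $(a,b)$ have the smallest maximal deviation from the online outputs. By the first property, this deviation is at most $2\delta$. Let $\bar x_j$ be the measured final state of this experiment. Lemma 2 gives
$$|\bar x_j-x(t_j)|\le\bar\rho_j:=C_2(\lambda^L\rho_{j-1}+\delta).$$

*Step 3: Passing to the next stage.* Assume that $\bar\rho_j\le\rho_*/4$; this is verified in Step 4. Fix in advance a finite $\rho_*/4$-dense subset of $\mathbb X$, and let $x'$ be its point nearest to $\bar x_j$. By Lemma 1, both $\bar x_j$ and $x(t_j)$ lie in $X(Q_{x'})$.

Call a calibration node of $Q_{x'}$ *matching* if its measured state is within $C_3\delta$ of $\bar x_j$. For a suitable constant $C_3$, a matching node exists. Let $a'$ be the first one in a fixed order, and let $\mathbb A_j$ consist of the $r'$-nodes of $Q_{x'}$ within $C\bar\rho_j$ of $a'$.

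Since $X$ is bi-Lipschitz on $Q_{x'}$, this set has both properties of Step 2 when $C$ is large, with $\rho_j=C_4\bar\rho_j$ and $C_4\ge1$.

*Step 4: Accuracy.* For $L$ at least a constant $L_0$, we have $C_2C_4\lambda^L\le\lambda^{L/2}\le1/2$. Hence
$$\bar\rho_j\le\rho_j\le\lambda^{jL/2}\rho_0+2C_2C_4\delta .$$
This is at most $\rho_*/4$ for all $j\ge1$ if $L_0$ is large and $\gamma$ is small. The estimate $\hat x(t)=\bar x_S$ is therefore $\gamma$-accurate when $\kappa_0$ is small and $SL\ge C\ln(1/\gamma)$.

*Step 5: Order.* For $S=1$, the estimate is a single measured state selected by the input/output data. This is a superposition procedure.

For general $S$, call the sequence of pairs $(x',a')$ chosen in Step 3 the *path*. The radii $\rho_j$ are fixed numbers, so the path and the input/output data determine which measurements $\bar x_1,\dots,\bar x_S$ are read.

By the bi-Lipschitz property, any two matching nodes are within $C\delta$ of each other. To verify that $a'$ is the first matching node, it is thus enough to inspect the boundedly many calibration nodes within $C\delta$ of $a'$. A proposed path can therefore be checked using at most $C_5S$ state measurements, including $\bar x_1,\dots,\bar x_S$. On admissible data, exactly one path passes the check.

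The estimate equals the sum, over all paths, of the indicator of this check times the corresponding $\bar x_S$. Hence it has order $C_5S$.

Given $D$, take
$$S=\max\{1,\lfloor D/C_5\rfloor\},\qquad L=\max\{L_0,\lceil C\ln(1/\gamma)/S\rceil\}.$$
The procedure has order $D$, and $L\le C(1+\ln(1/\gamma)/D)$. Inserting this into (16) gives the upper bound in (8). ∎
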